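# The Active-Power Cost of Grid Strength: Sharp Small-Signal Limits on the DW-Shell Indices of Grid-Forming Devices

Claude

*Autonomous unpublished manuscript*

**Abstract**—The contribution of a grid-forming (GFM) device to grid strength can be described by two local quantities from Davis–Wielandt (DW) shell analysis, the passivity index and the imaginary-axis index. This paper asks what these indices cost in active power. For every stable, self-synchronizing linear device model, we show that the passivity index bounds from below, at every instant, the power delivered after a constant-flux frequency step. Apart from constraints at three frequencies, the bound is tight on every finite time horizon for an ideal converter with an LCL filter. We then consider idle devices whose passivity index is nowhere negative, and find in closed form the least frequency droop gain compatible with prescribed levels of the two indices. This gain grows exponentially as the imaginary-axis index is reduced. For such devices on a lossless network with static angle differences ignored, we bound the participation-weighted droop needed to reach a given strength on a sub-synchronous band. The bound is exact for one grid-following plant. For any number of plants it is exact over at least the lower half of the strength range, where designing through the local indices costs at most $4/\pi$ times the optimum.

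## I. Introduction

Converter-dominated power systems rely on grid-forming (GFM) devices to keep grid-following (GFL) converters stable in weak grids. This support is commonly measured by the generalized short-circuit ratio (gSCR) [2], which has been used to place and size GFM converters [3], [4]. In those studies the strength of a GFM converter comes essentially from its reactance, so it appears unrelated to the active power behind the converter.

Luo et al. [1] recently made this picture frequency dependent. Building on Davis–Wielandt (DW) shell certificates [5], they fuse the GFM devices into the network and bound the resulting DW shell through a passivity index $\nu$ and an imaginary-axis index $\mu$ of each device. They recommend raising $\nu$ and lowering $\mu$, and leave controller synthesis open. Their case study also contains an unexplained trade-off: a synchronous generator has the best passivity index at 5–12 Hz and a poor one at 2–5 Hz. How far can the two indices be improved, and what must be given in return?

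Existing studies answer this only in part. Related indices are connected to voltage-source behavior in [6] and, frequency by frequency, to synchronizing support in [7]. Specifications and assessments of the dynamic power response are developed in [8], [9]. Obstructions to passivity at low frequency, and conflicts in tuning passivity indices, are identified in [10], [11]. The closest result is the waterbed effect of Peng et al. [12], a Poisson-weighted conservation law for the output-feedback index of a given scalar minimum-phase system. To our knowledge, none of these works determines the best indices over all controllers, or the active power that a given grid strength requires.

This paper derives such limits. We first show that the passivity index forces a minimum power response at every instant, and that this minimum can be approached on any finite horizon. For idle devices with nonnegative index, we then find the exact trade-off among $\nu$, $\mu$ and the droop gain. Finally, we carry the limit to networks of such devices under decentralized control, both for the strength certified in [1] and for the actual strength of the equivalent network.

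The analytical tools are classical. Integral constraints on a real part go back to Bode [13], and their use for bounding transients to Zemanian [14]. Bounds obtained by composing positive-real functions are developed in [15]. The scalar to which we apply these ideas is essentially the complex torque coefficient [16].

Section II gives the models. Section III treats the power response, and Section IV the least droop for devices and networks. Section V presents examples, and Section VI concludes.

## II. System Modeling and Problem Formulation

### A. Device Model and Frequency-Step Response

All quantities except time and angular frequency are in per unit. Let $\omega_0$ be the nominal angular frequency, $e_1,e_2$ the unit vectors, and
$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad R^{-1}(s)=\frac{s}{\omega_0}I_2+J .$$
We align the frame with the terminal voltage, so $U_0=e_1$. The output current is $I_0=(P_0,-Q_0)^\top$, where $P_0$ and $Q_0$ are the active and reactive power.

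A **device** is a stable, strictly proper, real-rational admittance $Y(s)$, with $\Delta I=-Y\Delta U$, that satisfies
$$Y(0)e_2=-JI_0. \tag{1}$$
Condition (1) expresses self-synchronization: a constant rotation of the voltage eventually rotates the current by the same angle.

Following [1], let $\widetilde Y=YR^{-1}\in\mathcal{RH}_\infty^{2\times2}$ and
$$\nu(\omega)=\lambda_{\min}\big(\mathcal H(\widetilde Y(j\omega))\big),\qquad \mu(\omega)=\big\|\mathcal K(\widetilde Y(j\omega))\big\|,$$
where $\mathcal H(A)=(A+A^*)/2$ and $\mathcal K(A)=(A-A^*)/(2j)$. We call a device **passive idle** if $P_0=Q_0=0$ and $\nu(\omega)\ge0$ for all $\omega$. Passivity here refers to $\widetilde Y$, not to $Y$.

In the **constant-flux frequency step**, the frequency and the magnitude of the terminal voltage both drop by a small fraction $\varepsilon$ at $t=0$. The voltage angle then obeys $\dot\theta=-\omega_0\varepsilon$, and
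$$\Delta U=(\dot\theta/\omega_0,\ \theta)^\top=R^{-1}(s)e_1\theta .$$
Let $p(t)=\Delta P(t)/\varepsilon$. Since $\Delta P=\Delta I_x+P_0\Delta U_x-Q_0\Delta U_y$, its Laplace transform is
$$\hat p(s)=\frac{\omega_0f(s)}{s^2}-\frac{P_0}{s},\qquad f:=\widetilde Y_{11}+Q_0. \tag{2}$$
By (1), $f(0)=0$. Hence $p$ converges exponentially to the **droop gain**
$$D=\omega_0f'(0)-P_0. \tag{3}$$
When the steady-state power does not depend on the voltage magnitude, this is the usual gain; for example, $D=50$ is a 2% droop. The **excess energy** delivered beyond droop is
$$E=\sup_{t\ge0}\int_0^t\big(p(\tau)-D\big)\,d\tau .$$

Strength is requested on a band $\mathcal B=[\omega_1,\omega_2]$ with $0<\omega_1<\omega_2<\omega_0$. We write
$$\ell=\frac1{\omega_1}-\frac1{\omega_2},\qquad \kappa=\frac{2\omega_0\ell}{\pi}.$$

### B. Realizable Admittances

Our lower bounds make no assumption on the hardware. For attainability we use **LCL devices**, meaning devices with $\widetilde Y=X_g^{-1}I_2+O(s^{-2})$ as $s\to\infty$, for a given $X_g>0$.

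**Lemma II.1 (Realization).** *Consider an averaged converter with an ideal dc source and no delay, behind a lossless LCL filter with grid-side reactance $X_g$. Every LCL device is the linearization of this converter under a proper, finite-order, rotation-invariant controller that measures the filter states and the terminal voltage. The converter is internally stable on a stiff source.*

*Proof.* With $\zeta=R^{-1}(s)$ and modulated voltage $V$, the filter equations are
$$X_F\zeta I_F=V-U_C,\qquad B_C\zeta U_C=I_F-I,\qquad X_g\zeta I=U_C-U .$$
Setting $V=W-k_1I_F-k_2U_C-k_3I$ gives $W=\chi_1(\zeta)U+\chi_2(\zeta)I$, where
$$\chi_1=B_C\zeta(X_F\zeta+k_1)+1+k_2,\qquad \chi_2=X_g\zeta\chi_1+X_F\zeta+k_1+k_3 .$$
Choose the real gains so that $\chi_2$ is Hurwitz. Since $Y=\zeta^{-1}/X_g+O(s^{-3})$, the matrix $K=\chi_1(\zeta)-\chi_2(\zeta)Y$ is proper and stable, and $\Delta W=K\Delta U$ yields the admittance $Y$.

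Let $W_0=\chi_1(J)e_1+\chi_2(J)I_0$. By (1), $K(0)e_2=JW_0$. With $\theta=\angle U$, the rotation-invariant law
$$W=e^{J\theta}\big[W_0+K(s)e_1(|U|-1)+(K(s)-K(0))e_2\theta\big]$$
therefore linearizes to $\Delta W=K\Delta U$. ∎

### C. Equivalent Network

We use the lossless network model of [1], with $n$ GFL buses and $m$ GFM buses. The capacity-scaled, Kron-reduced grounded Laplacian is
$$\mathbf Q=\begin{bmatrix}\mathbf Q_A&\mathbf Q_B\\ \mathbf Q_C&\mathbf Q_D\end{bmatrix}\succ0 .$$
It is symmetric with nonpositive off-diagonal entries, and we assume that it is irreducible. As in [1], static angle differences are ignored. The network seen by the GFL converters is
$$\widetilde{\mathbf Y}_{\rm GridC}=\mathbf Q_A\otimes I_2-(\mathbf Q_B\otimes I_2)\,\mathbf C^{-1}(\mathbf Q_C\otimes I_2),\qquad \mathbf C=\mathbf Q_D\otimes I_2+\operatorname{diag}\{\widetilde Y_i\}.$$
Its **actual strength** and **certified strength** are
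$$\alpha(\omega)=\lambda_{\min}\big(\mathcal H(\widetilde{\mathbf Y}_{\rm GridC}(j\omega))\big),\qquad \alpha_{\rm LB}(\omega)=\lambda_{\min}\big[\mathbf Q_A-\mathbf Q_B(\mathbf Q_D+\mathbf\Gamma(\omega))^{-1}\mathbf Q_C\big],$$
where $\mathbf\Gamma=\operatorname{diag}\{\nu_i\}$. It is shown in [1] that $\alpha\ge\alpha_{\rm LB}$ whenever $\mathbf Q_D+\mathbf\Gamma\succ0$.

## III. Active Power Forced by the Passivity Index

This section bounds the step response by the index profile and then shows that the bound is tight.

### A. A Lower Bound at Every Instant

For a bounded continuous profile $g(\omega)$, define
$$p_g(t)=-P_0+\frac{2\omega_0}{\pi}\int_0^\infty\big(g(\omega)+Q_0\big)\frac{1-\cos\omega t}{\omega^2}\,d\omega .$$

**Theorem III.1 (From the Passivity Index to Active Power).** *Every device satisfies $p(t)\ge p_\nu(t)$ for all $t>0$.*

*Proof.* Write $f=f(\infty)+\hat k$, where $k$ is an integrable impulse response. Then $\Re f(j\omega)=f(\infty)+\int_0^\infty k(\tau)\cos\omega\tau\,d\tau$. For $\tau\ge0$ we have
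$$\frac2\pi\int_0^\infty\cos\omega\tau\,\frac{1-\cos\omega t}{\omega^2}\,d\omega=(t-\tau)_+ .$$
Fubini's theorem and (2) give
$$p(t)=-P_0+\frac{2\omega_0}{\pi}\int_0^\infty\big(\Re\widetilde Y_{11}(j\omega)+Q_0\big)\frac{1-\cos\omega t}{\omega^2}\,d\omega. \tag{4}$$
The kernel is nonnegative and $\Re\widetilde Y_{11}\ge\nu$, which proves the claim. ∎

By superposition, the bound extends to every monotone constant-flux frequency decline. It has the following consequences for droop and energy.

**Corollary III.2 (Droop or Energy).** *Let $\bar\nu>0$ and $\delta\ge0$. Suppose that a device has $\nu+Q_0\ge\bar\nu$ on $\mathcal B$ and $\nu+Q_0\ge-\delta$ elsewhere. With $D_\delta=\kappa(\bar\nu+\delta)$,*
$$\big(D_\delta-P_0-D\big)_+^2\le2\omega_0\delta\,\big(E+D_\delta/\omega_1\big). \tag{5}$$
*Moreover, every passive idle device satisfies*
$$D\ge\frac{2\omega_0}{\pi}\int_{\mathcal B}\frac{\nu(\omega)}{\omega^2}\,d\omega. \tag{6}$$

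*Proof.* Insert the two-level bound into Theorem III.1 and integrate over $[0,t]$. Using $\sin(\omega t)/\omega\le1/\omega_1$ on $\mathcal B$, we obtain
$$E\ge(D_\delta-P_0-D)\,t-\tfrac12\omega_0\delta t^2-D_\delta/\omega_1\qquad\text{for all }t\ge0 .$$
Taking the supremum over $t$ gives (5), also when $\delta=0$. For (6), discard the nonnegative part of the integral outside $\mathcal B$, let $t\to\infty$, and use the Riemann–Lebesgue lemma. ∎

For an idle device, each unit of index on $\mathcal B$ thus costs $\kappa$ units of droop. With less droop, the device must have a negative index at some other frequency, and it must deliver an energy of order at least $1/\delta$ if that dip is limited to a small depth $\delta$. This applies, for example, to a GFM STATCOM, and it is consistent with the generator profile reported in [1].

### B. Tightness of the Bound

Three frequencies are special. The value $\nu(0)$ is fixed by the steady-state characteristics. We have $\nu(\omega_0)\le0$ because $R^{-1}(j\omega_0)$ is singular. An LCL device has $\nu(\infty)=1/X_g$. The next lemma shows that the Hermitian part can be shaped freely everywhere else.

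**Lemma III.3 (Shaping the Hermitian Part).** *Let $\Pi(s)=s^2(s^2+\omega_0^2)/(s+1)^6$. Let $H(\omega)$ be a continuous Hermitian $2\times2$ function on $[0,\infty]$ that vanishes at $0$, $\omega_0$ and $\infty$. For every $\eta>0$ there is $\Theta\in\mathcal{RH}_\infty^{2\times2}$ with $\|\mathcal H(\Pi\Theta)(j\omega)-H(\omega)\|<\eta$ for all $\omega\ge0$.*

*Proof.* Under $s=(1-z)/(1+z)$, $\Pi$ becomes a polynomial whose zeros form a four-point subset $Z$ of the unit circle. We claim that the functions $\Re(\Pi\psi)$, with $\psi$ a complex polynomial, are dense among the real continuous functions on the circle that vanish on $Z$.

Let a finite real measure $\lambda$ on the complement of $Z$ annihilate all these functions. Then $\int z^k\Pi\,d\lambda=0$ for all $k\ge0$. By the F. and M. Riesz theorem [17], $\Pi\,d\lambda=F\,|dz|$ with $F\in H^1$ and $F(0)=0$. So $\lambda$ has the real integrable density $F/\Pi$. Since $\Pi$ is outer, Smirnov's theorem [17] gives $F/\Pi\in H^1$. An $H^1$ function with real boundary values is constant, and this one vanishes at the origin. Hence $\lambda=0$, and the claim follows from the Hahn–Banach theorem.

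Now extend $H$ by $H(-\omega)=\overline{H(\omega)}$, expand it in a constant basis of Hermitian matrices, and approximate each coefficient. This gives a stable rational $\Theta$ with complex coefficients. Replacing it by $\big(\Theta(s)+\overline{\Theta(\bar s)}\big)/2$ makes it real without increasing the uniform error. ∎

**Theorem III.4 (Tightness on Finite Horizons).** *Let $Y^0$ be an LCL device with index $\nu^0$, and let $g$ be continuous on $[0,\infty]$ with*
$$g(0)<\nu^0(0),\qquad g(\omega_0)<0,\qquad g(\infty)<1/X_g .$$
*For all $T,\epsilon>0$ there is an LCL device $Y$, with the same filter and operating point and with $Y-Y^0=O(s^2)$ as $s\to0$, such that*
$$\nu(\omega)>g(\omega)\ \text{ for all }\omega,\qquad p_g(t)\le p(t)\le p_g(t)+\epsilon\ \text{ for }0<t\le T .$$

*Proof.* By adding $s^2(C_0+C_1s)/(s+1)^6$ with suitable real matrices $C_0,C_1$, we may assume $Y^0(j\omega_0)=0$. Then $H^0=\mathcal H(\widetilde Y^0)$ satisfies $H^0\succ gI_2$ at the three special frequencies.

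For small $\eta>0$, take a continuous cutoff $0\le w\le1$ that equals $1$ at these frequencies and is supported where $H^0\succeq(g+2\eta)I_2$. Apply Lemma III.3 to $H=(1-w)\big((g+2\eta)I_2-H^0\big)$, and set $Y=Y^0+\Pi\Theta R$. The added term is stable, is $O(s^2)$ at $0$, and is $O(s^{-3})$ at infinity. So $Y$ is an LCL device of the required form.

The matrix $\mathcal H(\widetilde Y)$ is within $\eta$ of $wH^0+(1-w)(g+2\eta)I_2$. Therefore
$$g<\nu\le\Re\widetilde Y_{11}\le g+3\eta+Cw,\qquad C=\sup_\omega\|H^0-gI_2\| .$$
For $t\le T$, the kernel in (4) is at most the integrable function $\min\{T^2/2,\,2/\omega^2\}$. Shrinking $\eta$ and the support of $w$ makes the error at most $\epsilon$. ∎

Thus $p_g$ is the exact lower envelope of the responses compatible with the profile $g$, and on a finite horizon one controller approaches it at all times simultaneously.

## IV. Least Droop for Prescribed Indices and Grid Strength

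From now on all GFM devices are passive idle, so $D=\omega_0\widetilde Y_{11}'(0)$. We first solve a scalar extremal problem, and then apply it to a device and to the network.

### A. A Scalar Extremal Problem

We need two pairs of sets $\Omega\subset\mathcal A$.

- **Rectangle.** For $\bar\nu,\bar\mu>0$, let $\mathcal A=\{\Re z\ge0,\ |\Im z|\le\bar\mu\}$ and $\Omega=\{z\in\mathcal A:\Re z<\bar\nu\}$.
- **Lens.** For $0<\vartheta<\pi/2$, let $\mathcal A=\{\Re z\ge0\}$ and $\Omega=\{z\in\mathcal A:\Re\frac1{1+z}>\cos^2\vartheta\}$. This is the part of $\mathcal A$ inside the disk with diameter $[-1,\tan^2\vartheta]$.

Let $\Sigma$ be the right side of the rectangle or the circular arc of the lens. Let $\phi$ map the open right half-plane conformally onto the interior of $\Omega$, normalized so that $\phi$ is real on the real axis, $\phi(0)=0$, and $\{j\omega:|\omega|\ge1\}\cup\{\infty\}$ is mapped onto $\Sigma$. The map is continuous up to the boundary, and it is analytic at $0$ by reflection.

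The function $h=\frac2\pi\Re\arctan\phi^{-1}$ is the harmonic measure of $\Sigma$ in $\Omega$. For the rectangle, separation of variables gives
$$h(x+jy)=\frac4\pi\sum_{k\ge0}\frac{(-1)^k}{2k+1}\,\frac{\sinh\lambda_kx}{\sinh\lambda_k\bar\nu}\cos\lambda_ky,\qquad \lambda_k=\frac{(2k+1)\pi}{2\bar\mu}.$$
Differentiating at the origin yields
$$\phi'(0)=\frac2\pi\,\bar\nu\,\Phi\Big(\frac{\bar\nu}{\bar\mu}\Big),\qquad \frac1{\Phi(r)}:=2r\sum_{k\ge0}\frac{(-1)^k}{\sinh\big((k+\frac12)\pi r\big)}. \tag{7}$$
As $\bar\mu\to\infty$, $h$ and its odd reflection tend locally uniformly to $x/\bar\nu$, so $\Phi(r)\to1$ as $r\to0$. The series shows that $\Phi(r)\sim e^{\pi r/2}/(4r)$ as $r\to\infty$. For the lens,
$$\phi(s)=\tan\vartheta\,\tan\Big(\frac{2\vartheta}{\pi}\arctan s\Big),\qquad \phi'(0)=\frac2\pi\,\vartheta\tan\vartheta. \tag{8}$$

**Lemma IV.1 (Least Initial Slope).** *In either case, let $f\in\mathcal{RH}_\infty$ satisfy $f(0)=0$, $f(j\omega)\in\mathcal A$ for all $\omega$, and $f(j\omega)\notin\Omega$ on $\mathcal B$. Then $f'(0)\ge\ell\,\phi'(0)$.*

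*Proof.* Extend $h$ by $1$ to the rest of the interior of $\mathcal A$. The extension is continuous, takes values in $[0,1]$, and is harmonic wherever it is below $1$. It is therefore superharmonic.

The function $f$ is nonconstant and $\mathcal A$ is convex, so $f$ maps the open right half-plane into the interior of $\mathcal A$. Thus $h\circ f$ is nonnegative and superharmonic. It tends to $1$ at every point of $\pm j\mathcal B$, except at the finitely many points where $f$ equals an endpoint of $\Sigma$.

Lindelöf's maximum principle for bounded subharmonic functions allows finitely many exceptional boundary points [18]. It gives
$$h(f(x))\ge\frac2\pi\int_{\mathcal B}\frac{x}{x^2+\omega^2}\,d\omega,\qquad x>0 .$$
As $x\downarrow0$, the left side is $\frac{2f'(0)}{\pi\phi'(0)}x+o(x)$ and the right side is $\frac{2\ell}{\pi}x+o(x)$. ∎

The next lemma turns the extremal map into a converter.

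**Lemma IV.2 (From Conformal Map to LCL Device).** *Fix $\ell'>\ell$, $X_g>0$ and $K_0\ge0$. There is a reactance function $\sigma$, with $|\sigma(j\omega)|\ge1$ on $\mathcal B$, that has the following property. For every nonnegative multiple $\varphi$ of a rectangle or lens map and every $\epsilon>0$, there is a passive idle LCL device with $\widetilde Y(0)=\operatorname{diag}\{0,K_0\}$ and*
$$\sup_\omega\mu\le\sup|\Im\varphi|+\epsilon,\qquad D\le\omega_0\ell'\varphi'(0)+\epsilon,\qquad \max_{\omega\in\mathcal B}\big\|\widetilde Y(j\omega)-\varphi(\sigma(j\omega))I_2\big\|\le\epsilon .$$

Here $K_0$ is the steady-state reactive-power/voltage gain, which can thus be prescribed freely.

*Proof.* Let $\tau(s)=\eta s/(s^2+\omega_0^2)$ with $\eta>0$, and define the reactance functions
$$\sigma=\frac{\ell'}{1/s+s/(\omega_1\omega_2)+\tau},\qquad \sigma_1=\frac1{1/s+\tau},\qquad \sigma_2=\frac1{s+\tau}.$$
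On $\mathcal B$ we have $|1/\omega-\omega/(\omega_1\omega_2)|\le\ell$. For small $\eta$, therefore, $|\sigma|\ge1$ on $j\mathcal B$, and $\sigma_1,\sigma_2$ have no poles there.

Let $\varrho=\sigma_1/(1+\sigma_1)$. Its only zeros are the simple zeros $0,\pm j\omega_0$, and $\varrho(\infty)=1$. On the imaginary axis, $\Re\varrho=|\varrho|^2\le1$.

For $L>0$, let
$$\Lambda(s)=\frac1L\log\frac{1+s}{1+e^{-L}s}.$$
This function is analytic on the closed right half-plane including infinity, with $\Lambda(0)=0$, $\Lambda(\infty)=1$ and $\Lambda'(0)\le1/L$. On the axis, $\Re\Lambda\ge0$ and $|\Im\Lambda|\le\pi/(2L)$. As $L\to\infty$, $\Lambda\to0$ uniformly on bounded parts of the axis.

For $0<\gamma<1/X_g$, set
$$F_1=\varphi\circ\sigma+\gamma\varrho+(X_g^{-1}-\gamma)\,\Lambda\circ\sigma_1,\qquad F_2=F_1+K_0\,\Lambda\circ\sigma_2 .$$
Both functions are analytic in the open right half-plane and at $0,\pm j\omega_0$, and continuous on the closed half-plane including infinity. They satisfy
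$$F_1(0)=0,\quad F_2(0)=K_0,\quad F_k(\pm j\omega_0)=0,\quad F_k(\infty)=X_g^{-1},$$
and $\Re F_k\ge\gamma|\varrho|^2$ on the axis.

To make them rational, choose $r_k\in\mathcal{RH}_\infty$ that matches $F_k$ and $F_k'$ at $0,\pm j\omega_0$. Then $(F_k-r_k)/\varrho^2$ is analytic in the half-plane and continuous on its closure. Approximate it within $\gamma/3$ by $\psi_k\in\mathcal{RH}_\infty$, and put $\hat F_k=r_k+\varrho^2\psi_k$.

Adding a constant of modulus at most $\gamma/3$ to $\psi_k$ gives $\hat F_k(\infty)=X_g^{-1}$. Adding further a term $c/(s+N)$, with $N$ so large that $|c|/N\le\gamma/3$, removes the $1/s$ coefficient of $\hat F_k$ at infinity. Hence
$$|\hat F_k-F_k|\le\gamma|\varrho|^2,\qquad \hat F_k=X_g^{-1}+O(s^{-2}).$$

Take $\widetilde Y=\operatorname{diag}\{\hat F_1,\hat F_2\}$. Its zeros at $\pm j\omega_0$ cancel the poles of $R$, so $Y=\widetilde YR$ is stable. It satisfies (1) with $I_0=0$, and $\nu\ge0$. Moreover,
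$$\hat F_1'(0)=F_1'(0)\le\ell'\varphi'(0)+\gamma+\frac1{X_gL}.$$
All three claimed estimates follow by taking $\gamma$ small and $L$ large. ∎

### B. Exact Trade-Off Between the Two Indices

**Theorem IV.3 (Least Droop of a Device).** *Let $\bar\nu,\bar\mu>0$. Among passive idle devices with $\nu\ge\bar\nu$ on $\mathcal B$ and $\mu\le\bar\mu$ at all frequencies,*
$$\inf D=\kappa\,\bar\nu\,\Phi(\bar\nu/\bar\mu). \tag{9}$$
*Without the constraint on $\mu$, the infimum is $\kappa\bar\nu$. Both values are approached by LCL devices with any prescribed $X_g>0$ and $K_0\ge0$.*

*Proof.* The entry $f=\widetilde Y_{11}$ satisfies $\Re f\ge\nu$ and $|\Im f|\le\mu$. Lemma IV.1 for the rectangle, together with (7), gives the lower bound.

Conversely, apply Lemma IV.2 to the rectangle with parameters $\nu'>\bar\nu$ and $\mu'<\bar\mu$. On $\mathcal B$ we have $\Re\,\phi(\sigma(j\omega))=\nu'$, so the specification holds for small $\epsilon$. Now let $(\nu',\mu',\ell',\epsilon)\to(\bar\nu,\bar\mu,\ell,0)$. The unconstrained case follows from (6) and from $\Phi(r)\to1$ as $r\to0$. ∎

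The two design recommendations of [1] therefore compete for the same droop. Holding $\mu$ at the level $\bar\nu$ costs 20% more, while holding it at $\bar\nu/4$ multiplies the cost by 33.

### C. Least Droop for the Equivalent Network

For the certified strength, the devices enter the limit only through their droop gains.

**Theorem IV.4 (Largest Certified Strength).** *Let $\bar{\mathbf D}=\operatorname{diag}\{\bar D_i\}\succ0$. Over passive idle devices with $D_i\le\bar D_i$,*
$$\sup\ \min_{\omega\in\mathcal B}\alpha_{\rm LB}(\omega)=\lambda_{\min}\big[\mathbf Q_A-\mathbf Q_B(\mathbf Q_D+\bar{\mathbf D}/\kappa)^{-1}\mathbf Q_C\big].$$

*Proof.* By the Schur complement, $\alpha_{\rm LB}(\omega)\ge a$ is equivalent to
$$\begin{bmatrix}\mathbf Q_A-aI&\mathbf Q_B\\ \mathbf Q_C&\mathbf Q_D+\mathbf\Gamma(\omega)\end{bmatrix}\succeq0. \tag{10}$$
Average (10) over $\mathcal B$ with the probability density $1/(\ell\omega^2)$. By (6), the average of $\mathbf\Gamma$ is at most $\bar{\mathbf D}/\kappa$, which gives the upper bound. By Theorem IV.3, each device can keep $\nu_i$ above any level below $\bar D_i/\kappa$ on $\mathcal B$, so the bound is approached. ∎

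The actual strength can do better, because the imaginary parts of the admittances also stiffen the network. To quantify this, define
$$a(\vartheta)=\lambda_{\min}\big(\mathbf Q_A-\cos^2\!\vartheta\;\mathbf Q_B\mathbf Q_D^{-1}\mathbf Q_C\big).$$
As $\vartheta$ goes from $0$ to $\pi/2$, this increases from the gSCR $\alpha_0$ without GFM devices to the value $\alpha_\infty=\lambda_{\min}(\mathbf Q_A)$ given by ideal voltage sources.

Fix $\vartheta\in(0,\pi/2)$ and the target $a=a(\vartheta)$. Kron reduction preserves irreducibility and the sign pattern, so the corresponding unit eigenvector $u$ can be taken positive. Set
$$v=-\mathbf Q_D^{-1}\mathbf Q_Cu,\qquad b=v^\top\mathbf Q_Dv,\qquad d_i=(\mathbf Q_Dv)_i/v_i .$$
Each connected group of GFM buses is adjacent to a GFL bus, so $v>0$. We also have $d_i\ge0$, $\sum_iv_i^2d_i=b$ and $a<\alpha_\infty$, and
$$a=u^\top\mathbf Q_Au-b\cos^2\vartheta. \tag{11}$$
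The number $v_i^2$ measures the participation of device $i$ in the weakest mode. We call $\mathcal D=\sum_iv_i^2D_i$ the **participation-weighted droop**.

**Theorem IV.5 (Least Droop for a Target Strength).** *For passive idle devices in the model of Section II-C, the following hold.*

1. *Subject to $\alpha_{\rm LB}\ge a$ on $\mathcal B$, the infimum of $\mathcal D$ is $\kappa b\tan^2\vartheta$.*
2. *If $\alpha\ge a$ on $\mathcal B$, then $\mathcal D\ge\kappa b\,\vartheta\tan\vartheta$.*
3. *If $n=1$ or $\vartheta\le\pi/4$, the bound in 2) is the infimum.*

*The infima in 1) and 3) are approached by decentralized LCL devices whose droop gains tend to a common multiple of $(d_1,\dots,d_m)$.*

*Proof.* **Lower bound in 1).** Evaluating (10) at the vector $(u,\ \cos^2\!\vartheta\,v)$ and using (11) gives $\sum_iv_i^2\nu_i(\omega)\ge b\tan^2\vartheta$ on $\mathcal B$. Now apply (6).

**Proof of 2).** Let $q=(\mathbf Q_Dv)\otimes e_1$. By the minimum principle, $\mathcal H(\mathbf C)\succeq\mathbf Q_D\otimes I_2$ on the closed right half-plane including infinity. So we may define $y=\mathbf C^{-1}q$ and $\xi=q^\top y/b$ there. The Cauchy–Schwarz inequality gives
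$$b\,\Re\xi=y^*\mathcal H(\mathbf C)y\ge y^*(\mathbf Q_D\otimes I_2)y\ge|q^\top y|^2/b=b|\xi|^2 .$$
Since $y\ne0$, we also have $\Re\xi>0$. Hence $f=1/\xi-1$ belongs to $\mathcal{RH}_\infty$ and $\Re f\ge0$.

By (1), the first column of each $\widetilde Y_i(0)$ vanishes. Its symmetric part is positive semidefinite, so its first row vanishes too. Thus $\mathbf C(0)$ and $\mathbf C(0)^\top$ both map $v\otimes e_1$ to $q$. It follows that
$$f(0)=0,\qquad f'(0)=-\xi'(0)=\frac{\mathcal D}{\omega_0b}.$$
Testing $\widetilde{\mathbf Y}_{\rm GridC}$ with $u\otimes e_1$ gives $a\le u^\top\mathbf Q_Au-b\,\Re\xi$ on $\mathcal B$. By (11), this says $\Re\frac1{1+f}\le\cos^2\vartheta$. Lemma IV.1 for the lens, together with (8), proves 2).

**A matrix inequality.** Let $\mathbf G=\operatorname{diag}\{d_i\}$. A symmetric matrix $M$ with nonpositive off-diagonal entries and a positive null vector $w$ is positive semidefinite, because
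$$x^\top Mx=\sum_{i<k}(-M_{ik})\,w_iw_k\,(x_i/w_i-x_k/w_k)^2 .$$
This applies to $\mathbf Q_D-\mathbf G$ with null vector $v$, and to
$$\begin{bmatrix}(\mathbf Q_A-aI)/\cos^2\vartheta&\mathbf Q_B\\ \mathbf Q_C&\mathbf G\end{bmatrix}$$
with null vector $(u,v)$.

The first fact gives $0\preceq\mathbf N:=\mathbf G^{1/2}\mathbf Q_D^{-1}\mathbf G^{1/2}\preceq I$. The second gives a real matrix $\mathbf Z$ with $\mathbf Q_C=\mathbf G^{1/2}\mathbf Z$ and $\cos^2\!\vartheta\,\mathbf Z^\top\mathbf Z\preceq\mathbf Q_A-aI$. For $\Re z\ge0$,
$$\mathbf Q_B(\mathbf Q_D+z\mathbf G)^{-1}\mathbf Q_C=\mathbf Z^\top\mathbf N(I+z\mathbf N)^{-1}\mathbf Z .$$
The matrix $\mathbf N(I+z\mathbf N)^{-1}$ is normal, and each of its eigenvalues is $0$ or $1/(1+z+t)$ for some $t\ge0$. With $c(z)=\max_{t\ge0}\Re\frac1{1+z+t}$, we conclude that
$$\mathcal H\big(\mathbf Q_A-\mathbf Q_B(\mathbf Q_D+z\mathbf G)^{-1}\mathbf Q_C\big)\succeq aI+\Big(1-\frac{c(z)}{\cos^2\vartheta}\Big)(\mathbf Q_A-aI). \tag{12}$$

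**Attainability in 1).** For $z=\tan^2\vartheta$ we have $c(z)=\cos^2\vartheta$. By (12), it suffices that $\nu_i\ge d_i\tan^2\vartheta$ on $\mathcal B$. Theorem IV.3 provides such devices with $D_i\to\kappa d_i\tan^2\vartheta$.

**Proof of 3).** Take the lens map $\phi$ for an angle $\vartheta'\in(\vartheta,\pi/2)$. Build device $i$ from Lemma IV.2 with $\varphi=d_i\phi$, using the same $\sigma$ for all devices. On $\mathcal B$, $\widetilde Y_i$ is then within $\epsilon$ of $d_izI_2$, where $z=\phi(\sigma(j\omega))$ lies on the compact arc
$$\Re z\ge0,\qquad \Re\tfrac1{1+z}=\cos^2\vartheta'.$$
This arc is outside the closed disk with diameter $[-1,\tan^2\vartheta]$.

If $\vartheta\le\pi/4$, the center of that disk is nonpositive, so $z+t$ stays outside it for all $t\ge0$. Hence $c(z)<\cos^2\vartheta$ on the arc, and (12) gives a strength strictly above $a$.

If $n=1$, then $u=1$ and $(\mathbf Q_D+z\mathbf G)v=-(1+z)\mathbf Q_C$. The strength is therefore $\mathbf Q_A-b\cos^2\vartheta'>a$.

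In both cases the margin is uniform on the arc, so it persists for small $\epsilon$. Letting $(\vartheta',\ell',\epsilon)\to(\vartheta,\ell,0)$ gives $D_i\to\kappa d_i\vartheta\tan\vartheta$ along this construction, which completes the proof. ∎

Since $\lambda_{\min}$ is concave, the range $\vartheta\le\pi/4$ includes every target up to $(\alpha_0+\alpha_\infty)/2$. In this range, designing through the local passivity indices costs exactly
$$\frac{\tan\vartheta}{\vartheta}\le\frac4\pi$$
times the best decentralized design, whatever the size and topology of the network. For $n>1$ and $\vartheta>\pi/4$, the least weighted droop lies between the values in 2) and 1), and we have not determined it.

## V. Illustrative Examples

The numbers below are evaluations of the preceding formulas. We take a 50 Hz system and the band 5–30 Hz, so $\kappa=5.305$.

### A. A Single Device

For a passive idle device with $\bar\nu=5$, Theorem IV.3 gives the following values.

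| Bound $\bar\mu$ | none | 10 | 5 | 2.5 | 1.25 |
|---|---|---|---|---|---|
| $\Phi(\bar\nu/\bar\mu)$ | 1 | 1.008 | 1.198 | 2.893 | 33.47 |
| Least droop gain | 26.5 | 26.7 | 31.8 | 76.7 | 888 |

Conversely, a 2% droop limits $\bar\nu$ to 9.42. If the band is extended down to 2 Hz, the limit falls to 3.37.

An idle device without droop can reach $\bar\nu=5$ only with a negative dip. By (5), a dip no deeper than $0.1$ requires $E\ge10.7$ s, and a dip no deeper than $0.01$ requires $E\ge111$ s. For comparison, a rotor with inertia constant $H$ releases an energy $2H$ in these units.

Standard controllers leave room for improvement. In the quasi-static model of a virtual synchronous generator with inertia $M$ and reactance $X$,
$$\widetilde Y_{11}=\big[X+\omega_0/(Ms^2+Ds)\big]^{-1}.$$
Write $D\omega_1/\big(\omega_0\widetilde Y_{11}(j\omega_1)\big)=x-jy$ and $\beta=M\omega_1/D$. Then $y=1/(1+\beta^2)$, and a nonnegative real part at all frequencies requires $x\ge\beta^3y$. Consequently $x/(x^2+y^2)$ is at most $1/2$ for $M=0$ and is below $1.07$ for every $M$. Reaching $\bar\nu=5$ at 5 Hz in this model needs $D\ge100$ with droop control and $D>46$ with virtual inertia, compared with the limit of 26.5.

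### B. A Meshed Network

Consider one GFL plant connected to two GFM buses by susceptances 10 and 5, on the plant's base. The GFM buses are joined by a susceptance of 5, and each is connected to the infinite bus by a susceptance of 1. With all droop gains expressed on the plant's base,
$$v=(0.894,\ 0.861)^\top,\qquad b=13.245,\qquad \alpha_0=1.755 .$$
The target $a=3$ corresponds to $\vartheta=0.312$. By Theorem IV.5, the least weighted droop is 7.05 for the actual strength and 7.29 for the certified strength. The former is approached by the allocation $(D_1,D_2)=(5.96,\ 3.09)$.

Since $v_i^2<0.8$, any passive idle design needs $D_1+D_2>8.8$. For a 1000 MW plant this is more than 176 MW/Hz. At a 2% droop setting, the GFM capacity must exceed 17.6% of the plant rating, however small the converter reactances are.

## VI. Conclusions

This paper related the DW-shell indices of GFM devices to their active-power response. For any stable self-synchronizing linear device, the passivity index forces a minimum response to a constant-flux frequency step. For passive idle devices, we obtained the exact least droop for prescribed indices. In the lossless network model of [1], we obtained the largest certified strength for given droop gains, and the least participation-weighted droop for the actual strength when $n=1$ or $\vartheta\le\pi/4$.

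The lower bounds apply to any hardware covered by the device model. The constructions that approach them assume ideal modulation and may need high controller order, and they address strength on a band rather than a complete stability certificate. The remaining network case, and the limits under delay or fixed controller order, are open.
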